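\documentclass[reqno, 12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\ord}{ord}

\title[The local minimality of successive Taylor polynomials]{The local minimality of successive Taylor polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given a smooth function of $n$ variables, consider the degrees in which its Taylor polynomial at a point has a local minimum there. We determine, for every $n,$ which sets of integers arise in this way. Beyond the classical first and second order conditions, there is a single parity restriction when $n \ge 3,$ and exactly one further restriction when $n = 2.$ We also obtain a higher order test for local minima in which no {\L}ojasiewicz inequality has to be verified.
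\end{abstract}

\maketitle

\section{Introduction}

Let $f$ be a function of class $C^\infty$ near $0 \in \R^n,$ let $T^rf$ be its Taylor polynomial of degree $r$ at $0,$ and put
$$\M(f) := \{ r \in \N \mid T^rf \textrm{ has a local minimum at } 0\},$$
where $\N := \{1, 2, \ldots\}.$ Ph\d{a}m \cite[Corollary~3.5]{Pham2026} showed that if $\|\nabla f(x)\| \ge c\|x\|^{r-1}$ near $0,$ or merely in a horn-neighbourhood of the level set through $0,$ then $r \in \M(f)$ exactly when $f$ has a local minimum at $0.$ Thus the Taylor polynomials agree with each other as soon as such an inequality holds. We ask how they can behave before that degree is reached, or when it is never reached: {\em which subsets of $\N$ are of the form $\M(f)$?} We have not found this question in the literature. Here are some first cases.

\begin{example}\label{Ex1}
(i) We have $\M\big((y - x^2)^2\big) = \N \setminus \{3\}$ and $\M\big((y - x^3)^2\big) = \N \setminus \{4, 5\}.$

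(ii) For $f(x, y) := (y - x^3)^2 + \sum_{i = 0}^{7} x^{2i}y^{7 - i},$ Lemmas~\ref{Split} and~\ref{Perturb} below give
$$\M(f) = \{1, 2, 3\} \cup \{6, 8, 10, 12, 14\} \cup \{15, 16, 17, \ldots\}.$$
\end{example}

Each degree brings new coefficients, so one might expect every pattern to be possible from degree three on. This is not so. No function has $\M(f) = \N \setminus \{4\}.$ The alternation in Example~\ref{Ex1}(ii) cannot be prolonged by a single step with two variables, although it can go on forever with three.

Theorem~\ref{Main} gives the complete answer. Suppose that $\nabla f(0) = 0$ and $\nabla^2 f(0)$ is positive semidefinite, and let $k$ be the least degree missing from $\M(f).$ If $k$ is even, then $k + 1$ is missing too. For $n \ge 3$ this is the only restriction, even among analytic functions having a local minimum. For $n = 2$ there is exactly one more: if $k = 4$ and the degrees in $\M(f)$ from an even number $a$ to $2a + 2$ are precisely the even ones, then all higher degrees belong to $\M(f).$

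The estimate behind the parity restriction also yields a sufficient condition for minimality. If $T^rf$ has a strict local minimum and the Taylor polynomials of lower odd degree have local minima, then the {\L}ojasiewicz inequality assumed in \cite{Pham2026} holds automatically, and $f$ has a strict local minimum (Corollary~\ref{Test}). No odd degree greater than one can be left out. Corollary~\ref{Analytic} is a counterpart for non-isolated minima of analytic functions.

That Taylor polynomials can misrepresent a degenerate minimum is classical, and our constructions elaborate on Peano's use of parabolas; see \cite{Hancock1917}. Conditions under which one Taylor polynomial decides the matter go back to Scheeffer \cite{Scheeffer1890} and were developed in \cite{Barone1984, Barone1996, Cushing1975, Pham2026}. For analytic $f,$ this theory shows that $\M(f)$ is cofinite if $f$ has a strict local minimum and finite if $f$ has no local minimum; see \cite{Barone1996}. Local minima of cubic polynomials are characterized in \cite{Ahmadi2022}, and higher order tests along curves are given in \cite{Gortler2025}. The present paper is concerned with the relations between all the degrees. In the planar case we use the classical device of minimizing first with respect to one variable.

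Section~\ref{Section2} fixes the notation and describes this device. Section~\ref{Section3} contains the classification and its consequences.

\section{Preliminaries}\label{Section2}

\subsection{Notation and definitions}
The Euclidean scalar product and norm of $\R^n$ are written $\langle \cdot, \cdot \rangle$ and $\|\cdot\|,$ and $\B_\delta$ is the closed ball of radius $\delta$ about $0.$ All functions are defined near $0,$ and the functions whose minimality is discussed vanish at $0.$ A {\em local minimum} always means a local minimum at $0,$ not necessarily strict. For $f$ of class $C^r$ we write
$$T^rf = f_1 + \cdots + f_r,$$
where $f_j$ is a homogeneous polynomial of degree $j.$ The same notation is used for formal power series. Linear changes of coordinates do not affect $\M(f).$

\begin{definition}
Let $M \subset \N.$ If $M \ne \N,$ the {\em first gap} of $M$ is the least element of $\N \setminus M.$ We say that $M$ {\em alternates on} $[a, b]$ if $M \cap [a, b]$ is the set of all even integers in $[a, b].$
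\end{definition}

For a power series $\mu$ in one variable $x,$ we denote by $\ord \mu$ its order at $0,$ with $\ord 0 = \infty,$ and $\mu = O(x^q)$ means $\ord \mu \ge q.$ We write $\mu \ge 0$ if $\mu = 0$ or if $\mu$ has even order and a positive leading coefficient.

Two standard facts will be used; see \cite{Tougeron1972}. Every formal power series is the Taylor series of a $C^\infty$-function (Borel's theorem). If a convergent power series belongs to the ideal generated by finitely many convergent series in the ring of formal series, then it belongs to the ideal that they generate in the ring of convergent series.

\subsection{Minimization with respect to one variable}\label{Sub22}
Except in the proof of Lemma~\ref{Parabola}, the {\em weight} of a monomial $x^iy^j$ is $i + 3j.$ The monomials of degree $r$ have the distinct weights
\begin{equation}\label{Weights}
r, \ r + 2, \ \ldots, \ 3r,
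\end{equation}
and $m_{r, \omega}$ denotes the one of weight $\omega.$ Let $\PP$ be the set of formal power series
$$P(x, y) = (y - x^3)^2 + cx^6 + (\textrm{terms of weight at least } 7), \qquad c \in \R.$$
If $P \in \PP,$ then $T^rP \in \PP$ for all $r \ge 6.$

\begin{lemma}\label{Split}
For $P \in \PP$ there is a unique series $\phi_P(x)$ with $\phi_P(0) = 0$ and $\partial_yP(x, \phi_P) = 0.$ It satisfies $\phi_P = x^3 + O(x^4).$ With $\mu_P(x) := P(x, \phi_P(x))$ we have
$$P = \mu_P(x) + (y - \phi_P(x))^2\, U_P(x, y), \qquad U_P(0, 0) = 1.$$
If $P$ is a polynomial, these series converge, and $P$ has a local minimum if and only if $\mu_P \ge 0.$
\end{lemma}

\begin{proof}
We have $\partial_y^2P(0, 0) = 2$ and $\partial_yP(x, x^3) = O(x^4).$ The assertions follow from the implicit function theorem, formal or analytic, and Taylor's formula in $y.$
\end{proof}

\begin{lemma}\label{Perturb}
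Let $P \in \PP,$ $\phi := \phi_P$ and $V(x) := U_P(x, \phi(x)).$ If all terms of the series $R$ have weight at least $\omega \ge 7,$ then
\begin{equation}\label{Second}
\mu_{P + R} = \mu_P + R(x, \phi) - \frac{\big(\partial_yR(x, \phi)\big)^2}{4V} + O(x^{3\omega - 12}).
\end{equation}
In particular, if $\kappa$ is the sum of the coefficients of weight $\omega$ in $R,$ then
\begin{equation}\label{First}
\mu_{P + R} = \mu_P + \kappa x^\omega + O(x^{\omega + 1}).
\end{equation}
\end{lemma}

\begin{proof}
Put $R_i := \frac{1}{i!}\partial_y^iR(x, \phi) = O(x^{\omega - 3i})$ for $i = 0, 1, 2.$ For some series $W,$
$$(P + R)(x, \phi + \eta) = \mu_P + R_0 + R_1\eta + (V + R_2)\eta^2 + \eta^3W(x, \eta),$$
and $V + R_2$ equals $1$ at $x = 0.$ The critical point in $\eta$ is therefore $-\frac{R_1}{2(V + R_2)} + O(x^{2\omega - 6}),$ and the critical value is
$$\mu_P + R_0 - \frac{R_1^2}{4(V + R_2)} + O(x^{3\omega - 9}).$$
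Since $R_1^2R_2 = O(x^{3\omega - 12}),$ we get \eqref{Second}. Formula \eqref{First} follows because $R_0 = \kappa x^\omega + O(x^{\omega + 1})$ and both $2\omega - 6$ and $3\omega - 12$ exceed $\omega.$
\end{proof}

\section{The main result and its corollaries}\label{Section3}

For a function $f$ of class $C^r$ and $j \le r,$ put
$$f_j^- := \max\{-f_j, 0\}, \qquad A_j := |f_1| + \cdots + |f_j|, \qquad A_0 := 0.$$
We need three lemmas. The first says that, before the first gap, the homogeneous parts of $f$ cannot cancel each other.

\begin{lemma}\label{NoCancel}
Assume that $T^rf$ and all $T^jf$ with $j < r$ odd have local minima. Then there are $C, \delta > 0$ such that, for $j \le r$ and $x \in \B_\delta,$
$$\sum_{i \le j} f_i^-(x) \le C\|x\|A_j(x) \quad \textrm{ and } \quad T^jf(x) \ge (1 - 2C\|x\|)A_j(x).$$
In particular, all of $T^1f, \ldots, T^rf$ have local minima.
\end{lemma}

\begin{proof}
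Choose $\delta$ so that the polynomials in the hypothesis are nonnegative on $\B_\delta.$ We claim that $f_i \ge -A_{i - 1}$ on $\B_\delta$ for every $i \le r.$ If $i$ is odd or $i = r,$ this follows from $T^if \ge 0.$ If $i < r$ is even, it follows from
$$f_2(z) + f_4(z) + \cdots + f_i(z) = \tfrac12\big(T^{i + 1}f(z) + T^{i + 1}f(-z)\big) \ge 0.$$
Now write $x \in \B_\delta$ as $\lambda z$ with $\|z\| = \delta$ and $0 \le \lambda \le 1.$ By homogeneity,
$$f_i^-(x) = \lambda^if_i^-(z) \le \lambda^iA_{i - 1}(z) \le \lambda A_{i - 1}(x).$$
This gives the first inequality with $C := r/\delta.$ The second follows from $T^jf = A_j - 2\sum_{i \le j}f_i^-.$
\end{proof}

The second lemma shows that after the first gap there is a great deal of freedom.

\begin{lemma}\label{Parabola}
Let $M \subset \N$ have first gap $k \ge 3,$ $k \ne 4,$ and assume that $k + 1 \notin M$ if $k$ is even. Then there is an analytic function $f \ge 0$ near $0 \in \R^2,$ vanishing on the parabola $\Gamma := \{y = x^2\},$ such that $\M(f) = M.$ Moreover, the minimum of $T^rf$ is strict for all $r \in M$ with $r > k.$
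\end{lemma}

\begin{proof}
The Taylor polynomials of $(x^2 + y^2)^pf$ vanish up to degree $2p,$ and the one of degree $r + 2p$ is $(x^2 + y^2)^p\,T^rf.$ It therefore suffices to treat $k = 3$ and $k = 6.$ Put
\begin{align*}
d &:= 4, & g &:= (y - x^2)^2 && \textrm{if } k = 3,\\
d &:= 8, & g &:= (y - x^2)^2\big((y + x^2)^2 + x^4\big) && \textrm{if } k = 6.
\end{align*}
In the second case $g = y^4 - x^4y^2 - 2x^6y + 2x^8.$ In this proof the weight of $x^iy^j$ is $i + 2j.$ In both cases $g \ge 0$ has degree $d,$ all its terms have weight $d,$ and its zero set is $\Gamma.$

For $j \ge 1$ let $\epsilon_j := -1$ if $j + d - 1 \in M,$ and $\epsilon_j := 1$ otherwise. Define
$$u_j := \begin{cases} \epsilon_j2^{-j}x^j & \textrm{if } j \textrm{ is even},\\ \epsilon_j2^{-j}x^{j - 1}y & \textrm{if } j \textrm{ is odd},\end{cases} \qquad f := g \cdot \Big(1 + \sum_{j \ge 1}u_j\Big).$$
The monomial $u_j$ has degree $j$ and weight $2\lceil j/2\rceil.$ The function $f$ is analytic and nonnegative near $0.$

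Consider first the degrees $r < d.$ If $k = 3,$ then $T^1f = 0$ and $T^2f = y^2,$ while $T^3f = -x^4 + O(x^6)$ on $\Gamma.$ If $k = 6,$ then $T^3f = 0,$ $T^4f = y^4$ and $T^5f = y^4(1 + u_1).$ The parts of lowest weight of $T^6f$ and $T^7f$ are $y^4 - x^4y^2$ and $y^4 - x^4y^2 - 2x^6y,$ which are negative for $y = x^2/2 \ne 0.$ So $\M(f)$ and $M$ agree below $d.$

Let $r \ge d$ and $j := r - d + 1.$ Then
$$T^rf = g \cdot (1 + u_1 + \cdots + u_{j - 1}) + R, \qquad R := \sum_{i < d}u_{r - i}\,T^ig.$$
On $\Gamma$ we have
$$R = x^4(u_{j + 1} - u_j) \ \textrm{ if } k = 3, \qquad R = x^8(u_{j + 3} + u_{j + 2} - 2u_j) \ \textrm{ if } k = 6.$$
All terms of $R$ have weight at least $\omega := d + 2\lceil j/2\rceil,$ an even number greater than $d.$ By the last display, the part $R_0$ of $R$ of weight $\omega$ equals $-\kappa\epsilon_jx^\omega$ on $\Gamma,$ for some $\kappa > 0.$

If $r \notin M,$ then $T^rf$ is negative on $\Gamma \setminus \{0\}$ near $0.$ Suppose that $r \in M.$ Uniformly on the compact curve $\xi^4 + \eta^2 = 1$ we have, as $t \to 0^+,$
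$$T^rf(t\xi, t^2\eta) = t^dg(\xi, \eta)\big(1 + O(t)\big) + t^\omega\big(R_0(\xi, \eta) + O(t)\big).$$
Near the two points of this curve that lie on $\Gamma,$ the first term is nonnegative and the second is positive. On the rest of the curve $g$ has a positive lower bound and the first term dominates. Hence $T^rf$ has a strict local minimum.
\end{proof}

The third lemma is needed for $n = 2$ and $k = 4.$ Monomials of degree at most $a$ have weight at most $3a,$ but we have to control $\mu$ up to order $3a + 4.$ The quadratic term in \eqref{Second} makes this possible.

\begin{lemma}\label{Reset}
Let $a \ge 10$ be even and let $Q \in \PP$ be a polynomial with $\ord \mu_Q \ge a.$ Then there is a polynomial $R$ with the following properties:
\begin{enumerate}[{\rm (a)}]
\item all terms of $R$ have degree between $a - 3$ and $a;$
\item its terms of degree $a - 1$ have weight greater than $a,$ and its terms of lower degree have weight greater than $a + 1;$
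\item $\mu_{Q + R} \ge 0$ and $\ord \mu_{Q + R} = 3a + 4.$
\end{enumerate}
\end{lemma}

\begin{proof}
The polynomials satisfying (a) and (b) form a vector space $\mathcal{R},$ and all their terms have weight at least $a.$ Put $p := \frac{3a}{2} - 1 \ge 14.$ For $a \le \omega < 2p$ let $n_\omega := m_{a, \omega}$ if $\omega$ is even and $n_\omega := m_{a - 1, \omega}$ if $\omega$ is odd. These monomials exist by \eqref{Weights} and belong to $\mathcal{R}.$ Adding to $Q$ suitable multiples of $n_a, n_{a + 1}, \ldots, n_{2p - 1}$ in this order and using \eqref{First}, we may assume that
$$\mu_Q = O(x^{2p}).$$
Let $\phi := \phi_Q$ and $V := U_Q(x, \phi)$ for this new $Q.$

Let $p \le q \le p + 5.$ Since $a \ge 10,$ we have $a \le q \le 3a - 11.$ So there is a monomial $m$ of weight $q$ whose degree is $a - 3$ if $q$ is odd and $a - 4$ if $q$ is even. The terms of $m \cdot (y - x^3)$ have weight $q + 3,$ and this polynomial belongs to $\mathcal{R}.$ Along $y = \phi$ it is $O(x^{q + 4}),$ and its derivative in $y$ is $x^q + O(x^{q + 1}).$ Adding suitable multiples of the $n_\omega$ with $q + 4 \le \omega < 2p,$ we obtain $S_q \in \mathcal{R},$ with all terms of weight at least $p + 3,$ such that
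$$S_q(x, \phi) = O(x^{2p}) \quad \textrm{ and } \quad \partial_yS_q(x, \phi) = x^q + O(x^{q + 1}).$$
Consequently, for each polynomial $h(x)$ of degree at most $5$ there is a linear combination $S(h)$ of $S_p, \ldots, S_{p + 5},$ depending linearly on $h,$ with
$$S(h)(x, \phi) = x^{2p}L(h), \qquad \partial_yS(h)(x, \phi) = 2x^p\big(h + \ell(h)x^6\big) + O(x^{p + 7}).$$
Here $L$ is a linear map with values in power series and $\ell$ is a linear form.

For real parameters $s > 0$ and $\theta,$ set
$$R := s\,S(h) + s^2(xy^{a - 1} + \theta y^a) \in \mathcal{R}.$$
Write $x\phi^{a - 1} = x^{2p}E$ and $\phi^a = x^{2p + 2}G,$ where $E(0) = G(0) = 1.$ Along $y = \phi,$ the derivative of $xy^{a - 1} + \theta y^a$ in $y$ has order $2p - 3 \ge p + 7.$ We apply \eqref{Second} with $\omega = p + 3.$ The error term has order at least $3p - 3 \ge 2p + 7,$ so that
\begin{equation}\label{Key}
\frac{\mu_{Q + R}}{s^2x^{2p}} = E + \theta x^2G - \frac{(h + \ell(h)x^6)^2}{V} + \frac{L(h)}{s} + \frac{\mu_Q}{s^2x^{2p}} + O(x^7).
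\end{equation}

Expand $\sqrt{V(E + \theta x^2G)} = \sum_{i \ge 0}\sigma_ix^i,$ with $\sigma_0 = 1,$ and let $h_* := \sum_{i \le 5}\sigma_ix^i.$ The coefficients $\sigma_0, \ldots, \sigma_5$ are polynomials of degree at most $2$ in $\theta,$ whereas $\sigma_6$ is a cubic polynomial with leading term $\theta^3/16.$ We can therefore fix $\theta$ so that $\sigma_6 > \ell(h_*).$

Modulo $x^7,$ the right-hand side of \eqref{Key} is a polynomial function of $(h, 1/s).$ At $(h_*, 0)$ it equals $2(\sigma_6 - \ell(h_*))x^6.$ Modulo $x^6,$ its derivative with respect to $h$ at that point is multiplication by $-2h_*/V,$ which is an automorphism of the vector space $\R[x]/(x^6).$ By the implicit function theorem, for large $s$ there is $h$ close to $h_*$ for which the coefficients of $1, x, \ldots, x^5$ in \eqref{Key} vanish. The coefficient of $x^6$ stays positive by continuity. Since $2p + 6 = 3a + 4,$ this proves (c).
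\end{proof}

We can now state the classification. The set $\N$ itself is $\M(0),$ so we leave it aside.

\begin{theorem}\label{Main}
Let $n \ge 2$ and let $M$ be a proper subset of $\N$ with first gap $k.$ The following are equivalent:
\begin{enumerate}[{\rm (i)}]
\item $M = \M(f)$ for some function $f$ of class $C^\infty$ near $0 \in \R^n.$
\item $M$ satisfies these three conditions:
\begin{enumerate}[{\rm (A)}]
\item if $k \le 2,$ then $M$ has no element greater than $k;$
\item if $k$ is even, then $k + 1 \notin M;$
\item if $n = 2,$ $k = 4$ and $M$ alternates on $[a, 2a + 2]$ for some even $a \ge 6,$ then $M$ contains every integer $r \ge 2a + 2.$
\end{enumerate}
\end{enumerate}
If $(n, k) \ne (2, 4),$ the function in {\rm (i)} can be chosen analytic.
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii): Condition (A) expresses the first and second order necessary conditions for the polynomials $T^rf.$ If $k$ were even and $k + 1 \in M,$ then Lemma~\ref{NoCancel} with $r = k + 1$ would give $k \in M.$ This proves (B).

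Assume the hypotheses of (C). We first bring $f$ into the class $\PP.$ We have $f_1 = 0$ and $f_2 \ge 0.$ Evaluating $T^3f$ at opposite points shows that $|f_3| \le f_2$ near $0.$ The form $f_2$ is not definite, as $4 \notin M.$ It is not zero either: otherwise $f_3 = 0$ and $f_4$ takes a negative value, which contradicts $a \in M.$ So we may assume that $f_2 = y^2.$ Then $y^2$ divides $f_3,$ and
$$T^4f = y^2(1 + o(1)) + \beta x^3y + \alpha x^4, \qquad T^af(x, 0) = \alpha x^4 + \gamma x^5 + O(x^6)$$
for some $\alpha, \beta, \gamma \in \R.$ From $a \in M$ we get $\alpha \ge 0.$ If $\alpha > 0$ or $\alpha = \beta = 0,$ then $4 \in M.$ Hence $\alpha = 0$ and $\beta \ne 0,$ and now $a \in M$ gives $\gamma = 0.$ After rescaling $x$ we have $\beta = -2,$ and $T^rf \in \PP$ for all $r \ge 6.$

Put $\mu_r := \mu_{T^rf}$ and $\nu_r := \ord \mu_r.$ By \eqref{Weights} and \eqref{First}, for $r \ge 7$ the difference $\mu_r - \mu_{r - 1}$ is either zero or has one of the orders $r, r + 2, \ldots, 3r.$ Let $b := 2a + 2.$ We claim that
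\begin{equation}\label{Descent}
\nu_r = \ord(\mu_r - \mu_{r - 1}) < \nu_{r - 1} \quad \textrm{ for } \quad a < r \le b.
\end{equation}
If $r$ is odd, then $\mu_{r - 1} \ge 0$ holds and $\mu_r \ge 0$ fails. So the difference is nonzero and its order is at most $\nu_{r - 1}.$ This order is odd while $\nu_{r - 1}$ is even or infinite, which gives \eqref{Descent}. If $r$ is even, then $\nu_{r - 1}$ is odd by the case just treated, and $\mu_r \ge 0.$ Again the difference is nonzero, and its order is at most $\nu_{r - 1}$ and of the opposite parity. The claim follows.

From \eqref{Descent} we obtain
$$b \le \nu_b \le \nu_{a + 1} - (b - a - 1) \le 3(a + 1) - (a + 1) = b.$$
Therefore
\begin{equation}\label{Frozen}
\mu_b = cx^b + O(x^{b + 1}) \quad \textrm{ with } \quad c > 0.
\end{equation}
All later differences have order greater than $b,$ so $\mu_r \ge 0$ for every $r \ge b.$ This proves (C).

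\medskip
(ii) $\Rightarrow$ (i): Adding squares of new variables does not change $\M(f).$ For $k = 1$ take $f = x_1,$ and for $k = 2$ take $f = -x_1^2.$ For $k \ge 3,$ $k \ne 4,$ apply Lemma~\ref{Parabola}. There remains the case $k = 4,$ in which $M \cap [1, 5] = \{1, 2, 3\}$ by (B).

Suppose that $n \ge 3.$ Let $\tilde f(x, y)$ be the function constructed in Lemma~\ref{Parabola} for the set $\{1, 2\} \cup \{r - 2 \mid r \in M,\ r \ge 6\},$ and put
\begin{equation}\label{Three}
f(x, y, z) := (z - x^3)^2 + x^2\tilde f(x, y).
\end{equation}
Then $T^2f = T^3f = z^2,$ while $T^4f$ and $T^5f$ equal $-x^6$ at $(x, 0, x^3).$ For $r \ge 6,$ the polynomial $T^rf = (z - x^3)^2 + x^2\,T^{r - 2}\tilde f$ has a local minimum if and only if $T^{r - 2}\tilde f$ does. Hence $\M(f) = M.$ All functions used so far are analytic.

Finally, let $n = 2$ and $k = 4.$ We construct the Taylor series of $f$ block by block. For even $a \ge 6,$ call a polynomial $P \in \PP$ of degree at most $a$ {\em $a$-prepared} if
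\begin{enumerate}[{\rm (P1)}]
\item $\M(P)$ and $M$ agree on $[1, a - 1];$
\item $\mu_P \ge 0$ and $\ord \mu_P \ge 3a + 4;$
\item $\ord \mu_{T^{a - 1}P} \le a,$ in case $a \ge 8.$
\end{enumerate}
Call an even number $r$ a {\em switch} if $r \in M$ and $r + 1 \notin M.$

{\em The initial polynomial.} If $6$ is a switch, we start with $a = 6$ and $P = (y - x^3)^2.$ Otherwise we start with $a = 8$ and
$$P = (y - x^3)^2(1 + \alpha x + \beta x^2).$$
Here $\alpha := 0$ if $6 \in M$ and $\alpha := 1$ otherwise, while $\beta := -1$ if $7 \in M$ and $\beta := 1$ otherwise. We have $T^3P = y^2(1 + \alpha x),$ and both $T^4P$ and $T^5P$ equal $-x^6 + O(x^7)$ on $y = x^3.$ Moreover,
$$\mu_{T^6P} = -\alpha x^7 - \beta x^8, \qquad \mu_{T^7P} = -\beta x^8, \qquad \mu_P = 0.$$
In both cases $P$ is $a$-prepared.

{\em The inductive step.} Let $P$ be $a$-prepared, and let $e$ be the least even number $e \ge a$ that is not a switch. By (C), $e$ exists and $e \le 2a + 2.$ By our choice of the starting point, $e \ge 8.$ Note that $M$ alternates on $[a, e - 1].$ We define a polynomial $Q$ in each of three cases, and write $\mu_r := \mu_{T^rQ}.$ All monomials added to $P$ exist by \eqref{Weights} and have weights between $7$ and $3a + 3.$ The leading terms stated below thus follow from (P2) and \eqref{First}. When $e > a,$ we shall have $T^aQ = P,$ which has a local minimum, in agreement with $a \in M.$

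{\em Case 1: $e \in M$ and $e = 2a + 2.$} By (C), $M$ contains all $r \ge e.$ Put
$$Q := P + \sum_{r = a + 1}^{e}m_{r, 2e - r}.$$
For $a < r \le e$ the leading term of $\mu_r$ is $x^{2e - r},$ so $\mu_r \ge 0$ exactly when $r$ is even. Thus $\M(Q) = M,$ and the construction ends with $f := Q.$

{\em Case 2: $e \in M$ and $e \le 2a.$} Then $e + 1 \in M.$ Put
$$Q := P + \sum_{r = \min\{a + 1, e\}}^{e}m_{r, 2e + 2 - r}.$$
For $r$ in the range of summation the leading term of $\mu_r$ is $x^{2e + 2 - r}.$ Also $\mu_{e + 1} = \mu_e,$ with leading term $x^{e + 2}.$

{\em Case 3: $e \notin M.$} For a real number $c,$ put
$$Q := P + \sum_{r = \min\{a + 1, e - 1\}}^{e - 1}m_{r, 2e - r} + c\,m_{e, e + 2} - x^{e + 1}.$$
If $e > a,$ the leading term of $\mu_r$ is $x^{2e - r}$ for $a < r < e.$ If $e = a,$ the sum reduces to $m_{a - 1, a + 1},$ which by (P3) does not change the leading term of $\mu_{a - 1}.$ In either situation $\mu_e$ has leading term $x^{e + 1},$ so $e \notin \M(Q).$ Furthermore,
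$$\mu_{e + 1} = (c + c_0)x^{e + 2} + O(x^{e + 3}),$$
where $c_0$ does not depend on $c.$ We choose $c$ so that $c + c_0$ is $1$ if $e + 1 \in M,$ and $-1$ otherwise.

In Cases 2 and 3, let $a' := e + 2 \ge 10.$ The polynomial $Q$ has degree less than $a',$ the sets $\M(Q)$ and $M$ agree on $[1, a' - 1],$ and
$$\ord \mu_{a' - 1} = a', \qquad \ord \mu_{a' - 2} \le a', \qquad \ord \mu_{a' - 3} \le a' + 1.$$
(For $e = a$ the last inequality comes from (P3).) Apply Lemma~\ref{Reset} to $Q$ and $a',$ and put $P' := Q + R.$ By property (a), the Taylor polynomials of degree less than $a' - 3$ are unchanged. By property (b) and \eqref{First}, so are the leading terms of $\mu_{a' - 3},$ $\mu_{a' - 2}$ and $\mu_{a' - 1}.$ Together with property (c), this shows that $P'$ is $a'$-prepared.

{\em The limit.} Suppose that Case~1 never occurs. The passage from $P$ to $P'$ changes only terms of degree at least $a - 1.$ Hence the prepared polynomials converge to a formal series $F \in \PP,$ each coefficient being eventually constant. By (P1), $T^rF$ has a local minimum exactly when $r \in M.$ By (P2) and \eqref{First}, $\mu_F = O(x^{a - 1})$ for arbitrarily large $a.$ Thus $\mu_F = 0$ and $F = (y - \phi_F)^2U_F.$ By Borel's theorem there are $C^\infty$-functions $\phi$ and $U$ with Taylor series $\phi_F$ and $U_F.$ Then
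\begin{equation}\label{Limit}
f(x, y) := (y - \phi(x))^2\,U(x, y)
\end{equation}
satisfies $\M(f) = M.$
\end{proof}

\begin{remark}
(i) For $n = 1$ the first nonzero term of the Taylor series decides everything. The sets $\M(f)$ are then $\N$ and the sets $\M(-x^k) = \{1, \ldots, k - 1\},$ $k \ge 1.$

(ii) If a set $M$ as in Theorem~\ref{Main} is finite or cofinite, it is realized by a polynomial, namely by $T^rf$ with $r$ large.

(iii) For $(n, k) = (2, 4),$ the proof gives no bound on the coefficients of $F.$ We do not know whether every admissible set is realized by an analytic function in this case.
\end{remark}

The theorem lets us say exactly when the minimality of the Taylor polynomials, taken all together, decides that of the function.

\begin{corollary}
Let $n \ge 2$ and let $M \supset \{1, 2\}$ be realized by a $C^\infty$-function of $n$ variables. Then some such function has a local minimum. All of them have a local minimum if and only if $n = 2,$ the first gap of $M$ is $4,$ and $M$ alternates on $[a, 2a + 2]$ for some even $a \ge 6.$ In that case the minimum is strict.
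\end{corollary}

\begin{proof}
In the case described, let $\M(f) = M$ and $b := 2a + 2.$ By Lemma~\ref{Split} and \eqref{Frozen}, in suitable linear coordinates there are $c_1, c_2 > 0$ with
$$T^bf \ge c_1\big(x^b + (y - \phi_{T^bf}(x))^2\big) \ge c_2\|(x, y)\|^b$$
near $0.$ So $f$ has a strict local minimum.

In every other case $M$ is realized by a function $f$ with a non-strict local minimum. Up to added squares, it is the zero function or is given by Lemma~\ref{Parabola}, \eqref{Three} or \eqref{Limit}. The function $f - e^{-1/\|x\|^2}$ has the same Taylor polynomials and no local minimum.
\end{proof}

For strict minima the classification is simpler.

\begin{corollary}
Let $n \ge 2$ and $S \subset \N.$ There is a $C^\infty$-function $f$ of $n$ variables such that $S$ is the set of all $r$ for which $T^rf$ has a strict local minimum if and only if $S = \{2, 3, \ldots\}$ or $S \subset \{4, 5, \ldots\}.$ The function can be chosen analytic.
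\end{corollary}

\begin{proof}
The polynomial $T^1f$ never has a strict local minimum. If $T^2f$ or $T^3f$ has one, then $f_1 = 0$ and $f_2$ is positive definite, because both polynomials are odd on any line on which $f_2$ vanishes. In this case $S = \{2, 3, \ldots\},$ and $\|x\|^2$ is an example. If $S \subset \{4, 5, \ldots\},$ apply Lemma~\ref{Parabola} to $\{1, 2\} \cup S$ and add the squares of the remaining variables.
\end{proof}

A strict local minimum of $T^rf$ does not in general pass to $f.$ The next result shows that it does when there is no earlier gap. It extends the classical test in which $T^{r - 1}f = 0$ and $f_r$ is positive definite; compare \cite[Corollary~3.6]{Pham2026}.

\begin{corollary}\label{Test}
Let $f$ be of class $C^r$ near $0 \in \R^n.$ Assume that $T^rf$ has a strict local minimum and that $T^jf$ has a local minimum for every odd $j < r.$ Then there are $c, \delta > 0$ such that
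$$f(x) \ge c\|x\|^r \quad \textrm{ and } \quad \|\nabla f(x)\| \ge c\|x\|^{r - 1} \quad \textrm{ for all } \quad x \in \B_\delta.$$
In particular, $f$ has a strict local minimum.
\end{corollary}

\begin{proof}
The forms $f_1, \ldots, f_r$ have no common zero on the unit sphere, since $T^rf$ would vanish on the corresponding line. Hence $A_r(x) \ge 4c\|x\|^r$ on $\B_1$ for some $c > 0.$ By Lemma~\ref{NoCancel} and Euler's identity, near $0$ we have $T^rf \ge \frac12A_r$ and
$$\langle \nabla T^rf(x), x\rangle = \sum_{j \le r}jf_j(x) \ge A_r(x) - 2r\sum_{j \le r}f_j^-(x) \ge \tfrac12A_r(x).$$
It remains to note that $f - T^rf = o(\|x\|^r)$ and $\nabla(f - T^rf) = o(\|x\|^{r - 1}).$
\end{proof}

For an analytic function, the absence of gaps has strong consequences even when the minimum is not isolated. In the hypothesis below, the neighbourhood on which $T^rf \ge 0$ may depend on $r.$

\begin{corollary}\label{Analytic}
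Let $f$ be analytic near $0 \in \R^n,$ and assume that $T^rf$ has a local minimum for every odd $r.$ Then there are an open ball $B$ about $0$ and an integer $N$ such that:
\begin{enumerate}[{\rm (i)}]
\item $f$ and all its Taylor polynomials are nonnegative on $B,$ and $\frac12f \le T^rf \le 2f$ on $B$ for all $r \ge N;$
\item $\langle \nabla f(x), x\rangle \ge f(x)$ on $B,$ that is, $f$ is star-convex with respect to $0$ (compare \cite{Nesterov2006});
\item the critical points of $f$ in $B$ are its minimizers in $B,$ and they are the points of $B$ on the algebraic cone $\{f_1 = \cdots = f_N = 0\}.$
\end{enumerate}
\end{corollary}

\begin{proof}
By Hilbert's basis theorem there is an odd $N$ such that $f_1, \ldots, f_N$ generate the ideal of all the $f_j.$ The series $f(tx) = \sum_jt^jf_j(x)$ then lies in the ideal generated by $f_1, \ldots, f_N$ in the ring of formal series in $(t, x).$ Hence $f(tx) = \sum_{i \le N}h_i(t, x)f_i(x)$ with convergent series $h_i.$ Cauchy's estimates in $t$ give $K, \rho > 0$ such that $|f_j| \le K\rho^{-j}A_N$ on $\B_\rho$ for all $j.$ Writing $x = \lambda z$ with $\|z\| = \rho$ and $\lambda \le 1,$ we get
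$$|f_j(x)| \le K\rho^{-j}\lambda^{j - N}A_N(x) \quad \textrm{ for } \quad j > N.$$
Summing over $j$ and applying Lemma~\ref{NoCancel} with $r = N,$ we find $K' > 0$ such that
$$\sum_{j > N}j|f_j(x)| + 2\sum_{j \le N}jf_j^-(x) \le K'\|x\|A_N(x)$$
near $0.$ On a small ball $B,$ the left-hand side is thus at most $\frac14A_N.$ It follows that $f$ and all $T^rf$ with $r \ge N$ lie between $\frac34A_N$ and $\frac54A_N$ on $B.$ Since $f_1 = 0,$ we also have
$$\langle \nabla f(x), x\rangle = \sum_jjf_j(x) \ge \tfrac74A_N(x) \quad \textrm{ on } B.$$
By Lemma~\ref{NoCancel}, the finitely many $T^rf$ with $r < N$ are nonnegative on $B$ after shrinking it. The three assertions follow.
\end{proof}

\begin{example}
(i) For $M = \N \setminus \{3\},$ Lemma~\ref{Parabola} produces the rational function
$$f(x, y) = (y - x^2)^2\,\frac{4 - 2x^2 - 2y}{4 - x^2}.$$
All its Taylor polynomials of degree at least $4$ have strict local minima, but its minimizers near $0$ form a parabola. So a single gap can destroy conclusion (iii) of Corollary~\ref{Analytic}.

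(ii) With $f$ as in (i), let $k \ge 3$ be odd, let $r > k,$ and put
$$h := (x^2 + y^2)^{(k - 3)/2}f - x^{2r}.$$
Then $T^jh$ has a local minimum for every $j \le r$ except $j = k,$ and the minimum of $T^rh$ is strict. However, $h = -x^{2r}$ on the parabola $y = x^2.$ Hence no odd degree $k \ge 3$ can be omitted from the hypothesis of Corollary~\ref{Test}.

(iii) For $M = \{1, 2, 3\} \cup \{6, 8, 10, \ldots\},$ formula \eqref{Three} gives
$$f(x, y, z) = (z - x^3)^2 + x^2(y - x^2)^2\,\frac{4 - 2y}{4 - x^2}.$$
By condition (C), no smooth function of two variables has the same pattern in the degrees from $1$ to $15.$
\end{example}

\begin{remark}
The hypotheses of Corollary~\ref{Test} concern only the local minimality of finitely many polynomials. Algorithms for problems of this kind are developed in \cite{Ahmadi2022, Guo2020, Pham2020}.
\end{remark}

\end{document}
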